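# Limits of Cost-Independent Linear Programs for the Lower-Bounded k-Median and Its Generalizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the lower-bounded $k$-median problem (LB $k$-median), at most $k$ facilities may be opened, each opened facility must serve a prescribed number of clients, and the total connection cost is minimized. Han, Hao, Wu and Zhang gave a bi-criteria algorithm that meets an $\alpha$ fraction of every lower bound with ratio $O(1/(1-\alpha))$.

We prove that this order of growth is optimal for guarantees measured against polynomial-size linear programs whose constraints do not depend on the costs. For every $\alpha\in(1/2,1)$ and a suitable uniform lower bound, every such relaxation with $n^d$ inequalities on sufficiently many points $n$ has bi-criteria integrality gap at least $\frac{2\alpha-1}{405d(1-\alpha)}$. For fixed $d$ and $\alpha\to1$, the natural relaxation matches this up to a constant factor, and the bound persists for all larger lower bounds up to a factor $O(\log^3\frac1{1-\alpha})$. When no violation is allowed, the gap is at least $n^\gamma$ even with $2^{n^\gamma}$ inequalities, for a constant $\gamma>0$. The lower bounds extend to the facility location, knapsack and prize-collecting versions.

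**Keywords:** $k$-median · Lower bounds · Bi-criteria · Integrality gap · Extended formulation

## 1 Introduction

The metric uncapacitated facility location and $k$-median problems both have natural linear programming (LP) relaxations with constant integrality gap [6, 19]. These relaxations have polynomial size, and the distances occur only in their objective functions. For the $k$-median with specified candidate facilities, a recent preprint [16] gives a $(1+2/e+\epsilon)$-approximation, matching the hardness bound of Jain et al. [11].

The lower-bounded facility location problem (LBFL) requires each opened facility to serve a minimum number of clients. Guha et al. [9] and Karger and Minkoff [12] introduced it and gave bi-criteria algorithms. True constant approximations are due to Svitkina [21] and Ahmadian and Swamy [1] for uniform lower bounds, and to Li [15] for general ones.

For the LB $k$-median, Han et al. [10] meet an $\alpha$ fraction of each lower bound with ratio $\frac{1+\alpha}{1-\alpha}\rho$, where $\rho$ is a ratio for the $k$-facility location problem ($k$-FL). They obtain ratios of the same order for three generalizations. Arutyunova and Schmidt [3] give a true constant approximation for the LB $k$-median, so the growth as $\alpha\to1$ is not forced by computational hardness.

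Less is known about relaxations. The closest earlier work is by Kolliopoulos and Moysoglou [13]. They prove unbounded gaps for the LBFL, stated without violation, for Sherali–Adams relaxations and for a family of symmetric configuration relaxations. They leave open whether a different kind of relaxation can succeed. We know of no earlier result for these problems that rules out a constant gap for arbitrary polynomial-size extended formulations.

In this paper, we consider all LP relaxations whose constraints are independent of the costs. They may use any auxiliary variables and need not be symmetric or efficiently constructible.

First, we show that for every fixed polynomial size, the worst-case bi-criteria gap is $\Omega(1/(1-\alpha))$ as $\alpha\to1$ (Theorem 1). The method of [10] attains this order against the natural relaxation (Lemma 1), so no such LP improves its trade-off by more than a constant factor. Second, since Theorem 1 uses a lower bound $L$ with $\lceil\alpha L\rceil=L$, we show that the effect does not come from this rounding: it holds for arbitrarily large $L$, with a loss polylogarithmic in $1/(1-\alpha)$ (Theorem 2). Last, we transfer both bounds to the LBFL and to the three generalizations in [10] (Theorem 3).

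We use the connection between LP size and nonnegative factorizations [4, 22]. The plan of approximating the factors by nonnegative combinations of local events comes from [5, 7, 14], and our decomposition adapts the density-restoring partition of [8]. Rothvoss [18] used a signed combination of a few distributions for the matching polytope, and Sinha [20] proved a trade-off between size and accuracy for that polytope. We prove the lifting statement for clusterings that we need, and construct two gap examples to which it applies.

Section 2 proves the main bound. Section 3 treats large lower bounds and the generalizations. Section 4 compares the bounds with the algorithms.

## 2 The Lower-Bounded k-median Problem

Subsection 2.1 defines the relaxations. Subsection 2.2 gives the construction and derives the main theorem from three lemmas. The two longer proofs are in Subsections 2.3 and 2.4.

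### 2.1 Preliminaries for the LB k-median

An instance has facilities $\mathcal F$, clients $\mathcal D$, an integer $k$, lower bounds $L_i\le|\mathcal D|$, and metric costs $c_{ij}$. Distinct points may be at distance zero. The *natural relaxation* of the integer program in [10] is

$$
\begin{aligned}
\min\ & \textstyle\sum_{i,j}c_{ij}x_{ij}\\
\text{s.t. } & \textstyle\sum_i x_{ij}\ge1 \quad \forall j,\qquad \sum_j x_{ij}\ge L_iy_i\quad\forall i,\\
&\textstyle\sum_i y_i\le k,\qquad 0\le x_{ij}\le y_i\le 1\quad\forall i,j.
\end{aligned}
$$

In general, a *relaxation of size $s$* is a system of $s$ linear inequalities and any number of linear equations, in $x$ and auxiliary variables. The assignment vector $x$ of every feasible integral solution must extend to a solution of the system. The system may depend on $\mathcal F,\mathcal D,k$ and the $L_i$, but not on $c$. Write $LP(c)$ for the infimum of $c\cdot x$ over the system.

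An *$\alpha$-solution* opens at most $k$ facilities, connects all clients, and gives each opened facility $i$ at least $\alpha L_i$ clients. The *$\alpha$-gap* of a relaxation is the least $\rho\ge0$ such that, for every metric $c$, some $\alpha$-solution costs at most $\rho\cdot LP(c)$. It is infinite if no such $\rho$ exists. The $1$-gap is the usual integrality gap.

The following lemma is the argument of [9, 10, 12], applied to a fractional solution.

**Lemma 1.** *For $\alpha\in[0,1)$, the natural relaxation has $\alpha$-gap at most $3.25\,\frac{1+\alpha}{1-\alpha}$.*

*Proof.* Let $\mathcal D_i$ be the $L_i$ clients nearest to $i$, and put $S_i=\sum_{j\in\mathcal D_i}c_{ij}$ and $f_i=\frac{2\alpha}{1-\alpha}S_i$. A feasible $(x,y)$ satisfies $\sum_jc_{ij}x_{ij}\ge y_iS_i$. Hence the natural $k$-FL relaxation with opening costs $f_i$ has value at most $\frac{1+\alpha}{1-\alpha}LP(c)$. That relaxation has integrality gap at most $3.25$ [6]. Take a corresponding integral solution, with every client connected to its nearest open facility.

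Suppose an open facility $i$ has fewer than $\alpha L_i$ clients. Then some $j\in\mathcal D_i$ with $c_{ij}\le S_i/((1-\alpha)L_i)$ is served by another facility, which is within $2c_{ij}$ of $i$. Closing $i$ and reconnecting to nearest facilities adds at most $2\alpha L_ic_{ij}\le f_i$ to the connection cost. Repeating this gives an $\alpha$-solution without increasing the $k$-FL cost. ∎

Our lower bounds concern *$(n,L)$-instances*, in which $\mathcal F=\mathcal D$ is a set of $n$ points, every $L_i$ equals $L$, and $k=\lfloor n/L\rfloor$. We write $(y)_a=y(y-1)\cdots(y-a+1)$, and logarithms have base 2.

### 2.2 Lower Bound for the LB k-median

The idea is as follows. One location is a single point short of its lower bound. The only repair is to close another location, whose $L$ points start $L$ chains of reassignments. One chain ends at the short location. A fractional solution closes a $1/L$ fraction of a location and pays for only one chain. We show that an LP of size $n^d$ cannot exclude this once the chains have length about $200d$.

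The construction has integer parameters $d\ge1$, $u\ge2$ and $T\ge1$ with $u^T\le L$, and an integer $Y\ge m$, where

$$\Delta=100d,\qquad \ell=2\Delta+1,\qquad m=2u\Delta,\qquad R=4muY,\qquad b=\lfloor L/u^T\rfloor .$$

Theorem 1 needs only $T=1$ and $u=L$. Section 3 uses $u=2$.

**Construction 1**

**Step 1 Build the sites.** A *site* is a set of points divided into *bundles*, each of which is a *core* or a *parcel*. The *short site* is a single core of $L-b$ points. All other sites have $L$ points and are arranged in stages $j=1,\dots,T$. Stage $j$ has layers $0,\dots,\ell+1$ of $R$ sites each.

- Layer $0$ consists of *splitters*. For $j<T$, a splitter has $u$ parcels of $bu^{j-1}$ points, and its other points form a core. For $j=T$ it has no core, and its points are divided as evenly as possible into $u$ parcels.
- Layers $1,\dots,\ell$ consist of *relays*. A relay has one parcel of $bu^{j-1}$ points and a core.
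- Layer $\ell+1$ consists of *dumps*. A dump is a single core.

Let $r$ be the number of sites and $V$ the set of bundles.

**Step 2 Draw a random clustering.** For $q=(q_1,\dots,q_T)$, put $q_0=1$ and $z_j=uq_j-q_{j-1}$. Call $q$ *admissible* if its entries are positive integers with $uq_j\le R$ and $z_j\ge0$. For such $q$, make the following choices uniformly and independently.

In stage $j$, activate $q_j$ splitters, $uq_j$ relays in every relay layer, and $z_j$ dumps. Then, for each *hop* $t=0,\dots,\ell$, choose a bijection from the $uq_j$ parcels of the active sites of layer $t$ to the following $uq_j$ cores:

- for $t<\ell$, the cores of the active relays of layer $t+1$;
- for $t=\ell$, the cores of the active dumps of stage $j$ and of the active splitters of stage $j-1$. For $j=1$, the short site replaces these splitters.

The inactive sites other than the short site, together with the matched parcel–core pairs, partition $V$. Let $\nu_q$ be the distribution of this partition.

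**Step 3 Hide the sites among $n$ points.** Put $\beta=\lfloor n^{1/22}\rfloor$ and $N=\beta^{21}$, and assume $\beta\ge2|V|L$. Among the $n$ points, fix $N$ disjoint copies of every bundle. At least $L$ *spare* points remain.

Each $\xi\in[N]^V$ defines a metric $c^\xi$. For every bundle $v$, copy $\xi_v$ is located at the site of $v$. Different sites are at distance $1$. All other points are at one *far location*, at distance $L$ from every site.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $d\ge1$, $L\ge2$ and $n\ge(Ld)^{C_0}$ be integers, and let $1-1/L<\alpha\le1$. Every relaxation of size at most $n^d$ for $(n,L)$-instances has $\alpha$-gap at least $\frac{L-1}{405d}$. In particular, for $\alpha\in(1/2,1)$ and $L=\lceil\frac1{1-\alpha}\rceil-1$, its $\alpha$-gap is at least*

$$\frac{2\alpha-1}{405\,d\,(1-\alpha)}.$$

The proof needs some definitions. A *cluster* is either the set of bundles of a site other than the short site, or a parcel–core pair that some hop can match. Every cluster has at least $L$ points, and there are at most $|V|^2$ clusters. A *pattern* $P$ is a partition of $V$ into clusters, and $\operatorname{cost}(P)$ is the number of points in the parcels of its matched pairs. Every pattern drawn from $\nu_q$ has cost

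$$\sum_{j=1}^T\kappa_jq_j,\qquad \kappa_j=(\ell+1)bu^j\ \ (j<T),\qquad \kappa_T=L+\ell bu^T\le(\ell+2)bu^T. \tag{1}$$

Give each parcel of a splitter weight $w(v)=1/(2u)$, and every other bundle weight $1/2$. Every cluster then has weight at most $1$. A collection $Q$ of disjoint clusters is *$\delta$-light* if some set of bundles of total weight at most $\delta$ meets every member of $Q$.

A *certificate* is a real function $W$ on patterns such that

$$\sum_PW(P)\ge1\qquad\text{and}\qquad\sum_{P\supseteq Q}W(P)\ge0\quad\text{for every $\Delta$-light }Q.$$

Its *value* is $\sum_PW(P)\operatorname{cost}(P)$, and its *norm* is $\|W\|=\sum_P|W(P)|$.

**Lemma 2.** *If $r(L-\lceil\alpha L\rceil)<b$, then every $\alpha$-solution for any $c^\xi$ costs at least $L-b$, even if it may open more than $k$ facilities.*

*Proof.* If some site has no open facility, each of its at least $L-b$ points pays at least $1$. Otherwise the facilities at the sites serve at least $r\lceil\alpha L\rceil>rL-b$ points. The sites hold only $rL-b$ points, so some point comes from the far location and pays $L$. ∎

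**Lemma 3.** *Suppose there is a certificate $W$ of value at most $\omega$, where $\omega\ge0$, and $n\ge(33|V|L\Delta\|W\|)^{22}$. Then every relaxation of size at most $n^d$ has $LP(c^\xi)<\omega+1$ for some $\xi$.*

**Lemma 4.** *For $T=1$, $u=L$ and $Y=8m^2L$, there is a certificate of norm at most $4$ and value $4\Delta+4$.*

*Proof of Theorem 1.* Use the parameters of Lemma 4. Then $|V|$ is polynomial in $Ld$, so for a large enough $C_0$, Lemma 3 gives a metric with $LP(c^\xi)<4\Delta+5\le405d$. Since $b=1$ and $\lceil\alpha L\rceil=L$, Lemma 2 shows that every $\alpha$-solution for it costs at least $L-1$. ∎

### 2.3 From Certificates to Arbitrary Relaxations

In this subsection we assume the hypothesis of Lemma 3, so $\beta\ge32|V|L\Delta\|W\|$ and $\|W\|\ge1$. Put $K=\beta^8$.

For every cluster $C$, draw a list $H_{C,1},\dots,H_{C,K}$ of uniform elements of $[N]^C$ and a uniform position $t_C\in[K]$. All choices are independent. Let $H$ denote the family of lists, without the positions.

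If $P$ partitions a set $U\subseteq V$ into clusters, define $\xi^P\in[N]^U$ by $\xi^P|_C=H_{C,t_C}$ for $C\in P$. This vector is uniformly distributed. For functions $A$ on $[N]^U$ and $B$ of $H$, put

$$\Phi_{A,B}(P)=\mathbb E\big[A(\xi^P)B(H)\big].$$

We write $\bar A$ for the mean of $A$.

**Lemma 5.** *Let $A$ and $B$ take values in $[0,1]$, and let $\delta\le\Delta$. There is a nonnegative linear combination $h$ of indicators $\mathbf 1[Q\subseteq P]$, over $\delta$-light collections $Q$ within $U$, such that every partition $P$ of $U$ into clusters satisfies*

$$|\Phi_{A,B}(P)-h(P)|\le \frac{h(P)}\beta+\beta^{-\delta/2}\sqrt{\bar A}+\beta^{-2\Delta}\bar A. \tag{2}$$

*Proof.* If $\delta<0$, take $h=0$ and use $\Phi_{A,B}\le\bar A\le\sqrt{\bar A}$. For $\delta\ge0$ we use induction on $|U|$.

Start with $G=A$. As long as there are $J\subseteq U$ and $\zeta\in[N]^J$ with

$$\mathbb E[G\mid\xi_J=\zeta]>4\beta^{w(J)}\bar G, \tag{3}$$

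remove the *piece* $A'=G\cdot\mathbf 1[\xi_J=\zeta]$ from $G$. Such a $J$ is nonempty, so there are no pieces when $U=\emptyset$. Each removal shrinks the support of $G$, so the process ends with a remainder $A_0$. Since $\Phi$ is linear in $A$, we may treat the remainder and the pieces separately.

*The remainder.* Let $\mu=\bar A_0$, which we may assume is positive. Fix $P$ and put $F(H)=\mathbb E[A_0(\xi^P)\mid H]$. We show that $F$ is concentrated around $\mu$.

Write the Hoeffding decomposition $A_0=\sum_{Q\subseteq P}f_Q$, where

$$f_Q=\sum_{Q'\subseteq Q}(-1)^{|Q\setminus Q'|}\,\mathbb E[A_0\mid\xi_{\bigcup Q'}].$$

Here $f_\emptyset=\mu$, and $f_Q$ has mean zero in each argument $\xi_C$ with $C\in Q$. Clusters have weight at most $1$, and (3) never holds for $A_0$. Therefore $|f_Q|\le4\mu(2\beta)^{|Q|}$.

For $p\ge2$, martingale differences satisfy $\|\sum_tX_t\|_p^2\le(p-1)\sum_t\|X_t\|_p^2$ [17]. Consider the average of $f_Q((H_{C,t_C})_{C\in Q})$ over all positions. Group its terms by one position $t_C$. Given the other lists, the $K$ groups are independent and have mean zero. Applying the inequality once for each $C\in Q$ bounds the $p$-norm of this average by $(p/K)^{|Q|/2}\|f_Q\|_\infty$.

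Take $p=2\Delta$ and $\theta=2\beta\sqrt{p/K}$. Then $|V|\theta\le\beta^{-2}/8$, and

$$\|F-\mu\|_p\le4\mu\big((1+\theta)^{|V|}-1\big)\le\mu\beta^{-2}.$$

Let $h_0=\mu\,\mathbb E B$. This is a constant, so it is a multiple of the indicator of the empty collection. Splitting according to whether $|F-\mu|\le\mu/\beta$ gives

$$|\Phi_{A_0,B}(P)-h_0|\le\mathbb E\big[B\,|F-\mu|\big]\le\frac{h_0}\beta+\frac{\|F-\mu\|_p^p}{(\mu/\beta)^{p-1}}\le\frac{h_0}{\beta}+\beta^{-2\Delta}\mu .$$

*The pieces.* Consider a piece $A'$ removed from $G$ using $(J,\zeta)$, and let $g$ be the left side of (3). Thus $\bar A'=N^{-|J|}g$. Let $Q$ range over the collections of disjoint clusters in $U$ that cover $J$ and all of whose members meet $J$. Every $P$ contains exactly one such $Q$.

For $y\in[N]^{\bigcup Q}$, let $A^y=A'(y,\cdot)$. Let $B^{Q,y}$ be the expectation of $B$ given the lists outside $Q$ and given $H_{C,t_C}=y_C$ for all $C\in Q$. Neither function depends on $P\setminus Q$. By independence, for $P\supseteq Q$,

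$$\Phi_{A',B}(P)=\mathbb E_y\,\Phi_{A^y,B^{Q,y}}(P\setminus Q),$$

where $y$ is uniform. Apply the lemma inductively on $U\setminus\bigcup Q$, with parameter $\delta-w(J)$, to obtain functions $h^{Q,y}$. Put

$$h'(P)=\sum_Q\mathbf 1[Q\subseteq P]\;\mathbb E_y\,h^{Q,y}(P\setminus Q).$$

The union of $Q$ with a $(\delta-w(J))$-light collection is $\delta$-light, so $h'$ has the required form.

Since $A^y=0$ unless $y_J=\zeta$, Jensen's inequality and (3) give

$$\mathbb E_y\sqrt{\overline{A^y}}\le N^{-|J|}\sqrt g=\frac{\bar A'}{\sqrt g}\le\beta^{-w(J)/2}\frac{\bar A'}{2\sqrt{\bar G}}\le\beta^{-w(J)/2}\Big(\sqrt{\bar G}-\sqrt{\bar G-\bar A'}\Big).$$

Consequently,

$$|\Phi_{A',B}-h'|\le\frac{h'}\beta+\beta^{-\delta/2}\Big(\sqrt{\bar G}-\sqrt{\bar G-\bar A'}\Big)+\beta^{-2\Delta}\bar A'.$$

Let $h$ be the sum of $h_0$ and all the functions $h'$. The square roots telescope, which proves (2). ∎

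*Proof of Lemma 3.* Call $H$ *good* if, for each bundle $v$, the indices $H_{C,t}(v)$ over all $C\ni v$ and $t\in[K]$ are distinct. The probability of a collision is at most $|V|(|V|^2K)^2/(2N)\le1/2$. Hence $H$ is good with some probability $\pi\ge1/2$.

A good $H$ defines a feasible integral solution $x^H$. Each entry $H_{C,t}$ specifies one copy of each bundle of $C$. Connect the points of these copies to one of them, chosen in the core if $C$ is a matched pair. Connect all remaining points to one spare point. Every opened facility has at least $L$ clients, so at most $k$ are opened.

In the metric $c^{\xi^P}$, the entries $H_{C,t_C}$ with $C\in P$ account for exactly the points at the sites. Every other group of $x^H$ lies at the far location. Therefore

$$c^{\xi^P}\cdot x^H=\operatorname{cost}(P). \tag{4}$$

Put $\tau=\omega+1$, and suppose that a relaxation of size $s\le n^d$ has $LP(c^\xi)\ge\tau$ for all $\xi$. By Farkas' lemma, on the feasible region $c^\xi\cdot x-\tau$ is a nonnegative combination of the constant $1$ and the $s$ slacks. The coefficients depend only on $\xi$. After we fix an extension of each $x^H$, the slacks depend only on $H$.

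Every term in this combination is at most $c^\xi\cdot x^H\le nL$. After rescaling, we obtain functions $A_i,B_i$ with values in $[0,1]$ such that

$$c^\xi\cdot x^H-\tau=nL\sum_{i=0}^sA_i(\xi)B_i(H)$$

for all $\xi$ and all good $H$. Set $B_i(H)=0$ when $H$ is not good. By (4),

$$f(P):=\pi\,(\operatorname{cost}(P)-\tau)=nL\sum_{i=0}^s\Phi_{A_i,B_i}(P).$$

Apply Lemma 5 to each term, with $U=V$ and $\delta=\Delta$. Since $n\le\beta^{23}$, the additive errors sum to at most

$$nL(s+1)\cdot2\beta^{-\Delta/2}\le2\beta^{23d+25-50d}\le2\beta^{-2}.$$

We obtain a nonnegative combination $h$ of indicators of $\Delta$-light collections with $|f-h|\le h/\beta+2\beta^{-2}$. As $f\le|V|L$, this implies $h\le2|V|L$, and then $|f-h|\le3|V|L/\beta$.

The certificate satisfies $\sum_PW(P)h(P)\ge0$, so

$$\sum_PW(P)f(P)\ge-\frac{3|V|L\|W\|}{\beta}\ge-\frac3{32}.$$

But the same sum is at most $\pi(\omega-\tau)\le-1/2$, a contradiction. ∎

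### 2.4 Construction of the Certificate

We first compute the probabilities of light collections. Regard $q_j$, $uq_j$ and $z_j$, for $1\le j\le T$, as polynomials in $q$, and call them *plain*. A polynomial $q_j-e$ or $uq_j-e$, with integer $1\le e\le m$, is *critical of stage $j$* unless it is plain. The only exception of this kind is $uq_1-1=z_1$.

**Lemma 6.** *For every $\Delta$-light $Q$ there are a constant $c_Q>0$ and polynomials $g,\iota$ with $\deg(g\iota)\le2m$ such that*

$$\Pr_{P\sim\nu_q}[Q\subseteq P]=c_Q\,g(q)\,\iota(q)\qquad\text{for all admissible }q.$$

*They have the following properties.*

1. *The polynomial $\iota$ is a product of at most $m$ factors $R-y-e$, with $y$ plain and $0\le e<m$. On the real points where all plain polynomials lie in $[0,uY]$, it is positive and varies by a factor of at most $2$.*
2. *The polynomial $g$ is a product of plain factors, critical factors, and falling factorials $(z_j)_a$ with $j\ge2$ and $a\le m$.*
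3. *If $g$ has a critical factor of stage $j$, then it also has one of the factors $q_j$, $uq_j$, $z_j$ or, for $j\ge2$, $q_{j-1}$.*

*Proof.* Every bundle has weight at least $1/(2u)$, so $|Q|\le m$. Pairs from hops $1,\dots,\ell$ contain only bundles of weight $1/2$, so $Q$ has at most $2\Delta<\ell$ of them. Hence each stage $j$ has a hop $t_j\in\{1,\dots,\ell\}$ that contributes no pair to $Q$.

Let $e_{j,t}$ count the pairs of $Q$ in hop $t$ of stage $j$. Let $a_{j,t}\le m$ count the sites in layer $t$ of that stage that meet a matched pair of $Q$. With $a_{0,0}=1$, disjointness gives

$$e_{j,0}\le ua_{j,0},\qquad e_{j,t-1},\,e_{j,t}\le a_{j,t}\ \ (1\le t\le\ell),\qquad e_{j,\ell}\le a_{j,\ell+1}+a_{j-1,0}. \tag{5}$$

In a layer with $y$ active sites, the probability that $a$ specified sites are active and $i$ others are inactive is $(y)_a(R-y)_i/(R)_{a+i}$. Given suitable active sites, a hop contains $e$ specified pairs with probability $1/(uq_j)_e$.

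Collect the factors $(R-y)_i$ in $\iota$ and the constant denominators in $c_Q$. Cancel the denominator of hop $t$ against layer $t+1$ if $t<t_j$, and against layer $t$ if $t>t_j$. What remains is

$$g=\prod_{j=1}^T\Big[(q_j)_{a_{j,0}}\,(z_j)_{a_{j,\ell+1}}\prod_{t=1}^{\ell}(uq_j-e'_{j,t})_{a_{j,t}-e'_{j,t}}\Big], \tag{6}$$

where $e'_{j,t}=e_{j,t-1}$ for $t\le t_j$ and $e'_{j,t}=e_{j,t}$ for $t>t_j$.

This calculation assumes that no layer is *overloaded*, meaning $a>y$. If some layer is overloaded, the probability is zero, and we check that $g(q)=0$. This is immediate for a splitter or dump layer. If none of those is overloaded, (5) gives $e_{j,0},e_{j,\ell}\le uq_j$. In a stage with an overloaded relay layer, take the first one with $t\le t_j$ or, failing that, the last one with $t>t_j$. By (5), it has $e'_{j,t}\le uq_j<a_{j,t}$, so its term in (6) vanishes.

The degree of $g\iota$ is at most the number of sites met by $Q$, which is at most $2m$. In the range of property 1, each factor of $\iota$ lies in $[R(1-\frac1{2m}),R]$, which proves that property. Property 2 follows from (6).

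Property 3 is immediate if $a_{j,0}>0$, if $a_{j,\ell+1}>0$, or if $j\ge2$ and $a_{j-1,0}>0$. Otherwise $e_{j,0}=0$. Also $e_{j,\ell}=0$ if $j\ge2$, and $e_{j,\ell}\le1$ if $j=1$. The critical factor then comes from a relay layer with $a_{j,t}>e'_{j,t}$.

If there is such a layer with $t\le t_j$, take the first. Applying (5) to the preceding layers gives $e'_{j,t}\le e_{j,0}=0$. Otherwise take the last such layer, for which (5) similarly gives $e'_{j,t}\le e_{j,\ell}$. In both cases the factor $uq_j-e'_{j,t}$ is $uq_j$, or it is $z_1$ and $j=1$. ∎

*Proof of Lemma 4.* Here $q$ is a single number. Put $\gamma=1/(LY)=8m^2/Y^2$ and

$$W=\Big(2-\frac1L\Big)\nu_1-\Big(1-\frac1L\Big)\nu_2+\gamma\,\nu_Y .$$

Its total mass is $1+\gamma$ and its norm is at most $4$. By (1), its value is $(\ell+1)L\,(1/L+\gamma Y)=4\Delta+4$. It remains to check nonnegativity on a $\Delta$-light $Q$. Take $g$ and $\iota$ from Lemma 6.

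Suppose $\deg g\le1$. By property 3, $g$ is $1$, $q$, $Lq$ or $Lq-1$. Since $\iota(1)\ge\iota(2)>0$ and $g$ is affine,

$$\Big(2-\frac1L\Big)g(1)\iota(1)-\Big(1-\frac1L\Big)g(2)\iota(2)\ge\iota(2)\,g(1/L)\ge0.$$

The contribution of $\nu_Y$ is nonnegative as well.

Suppose $\deg g\ge2$. Each factor of $g$ is a positive multiple of $q-\theta$ for some $\theta\in[0,m]$. We have $|2-\theta|\le m$ and $Y-\theta\ge Y/2$, so $|g(2)|\le(2m/Y)^2g(Y)$. Together with $\iota(2)\le2\iota(Y)$, this gives

$$\Pr_{\nu_2}[Q\subseteq P]\le\gamma\Pr_{\nu_Y}[Q\subseteq P].$$

Thus the last term of $W$ pays for its negative term. ∎

## 3 Generalizations of the Lower Bound

Subsection 3.1 changes the certificate to handle arbitrarily large $L$. Subsection 3.2 keeps the construction and changes the problem.

### 3.1 Arbitrarily Large Lower Bounds

When $L$ is large, an $\alpha$-solution can take about $(1-\alpha)L$ points from every site. The number of sites must therefore be small. We replace one split into $L$ parcels by a sequence of splits into two.

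**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $d\ge1$ be an integer, let $0<1-\alpha\le c_0/d^3$, and let $L\ge1/(1-\alpha)$. For all $n$ sufficiently large in terms of $d$, $\alpha$ and $L$, every relaxation of size at most $n^d$ for $(n,L)$-instances has $\alpha$-gap at least*

$$\frac{c_0}{d^4\,(1-\alpha)\log^3\frac1{1-\alpha}}.$$

We need the following certificate.

**Lemma 7.** *For $u=2$ and $Y=32mT$, there is a certificate of value at most $10\Delta bT$.*

*Proof.* Define real points $q^{(0)},\dots,q^{(T)}$ and weights $\gamma_0,\dots,\gamma_T$ by

$$q^{(0)}_j=2^{-j},\quad\gamma_0=1,\qquad\quad q^{(i)}_j=Y\min\{1,2^{i-j}\},\quad\gamma_i=\frac{2^{-i}}{TY}\quad(i\ge1).$$

For a polynomial $p$, let $\Lambda(p)=\sum_i\gamma_i\,p(q^{(i)})$. Then $\Lambda(1)\ge1$. Since $\gamma_iq^{(i)}_j\le2^{-j}/T$ for $i\ge1$, we also have

$$\Lambda(q_j)\le2\cdot2^{-j}. \tag{7}$$

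Every point of the grid $\{2m,\dots,4m\}^T$ is admissible. By Lagrange interpolation, there are reals $\lambda_q$ on this grid with $\Lambda(p)=\sum_q\lambda_qp(q)$ for all $p$ of degree at most $2m$. Put $W=\sum_q\lambda_q\nu_q$. Its mass is at least $1$. By (1) and (7), its value is at most $2(\ell+2)bT\le10\Delta bT$. It remains to prove $\Lambda(p)\ge0$ for each $p=g\iota$ from Lemma 6.

At $q^{(i)}$ we have $z_j=0$ for $j>i$. For $j\le i$, we have $z_j=2Y-1$ if $j=1$ and $z_j=Y$ otherwise. Thus every plain polynomial lies in $[0,2Y]$ and is nondecreasing in $i$. Since the $z_j$ are nonnegative integers, the product of the noncritical factors of $g$ is nonnegative at every $q^{(i)}$. We are done if $g$ has no critical factor.

Otherwise let $j$ be the highest stage of a critical factor. The coordinates of each $q^{(i)}$ are nonincreasing. Hence, if $q^{(i)}_j\ge m$, all critical factors are nonnegative at $q^{(i)}$, and $p(q^{(i)})\ge0$. This includes every $i\ge j$.

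Now let $i<j$ and $q_j^{(i)}<m$. Each linear factor of $g$ has the form $y-e$ with $y$ plain and $0\le e\le m$. Its absolute value at $q^{(i)}$ is at most its absolute value at $q^{(j)}$. For stages up to $j$, this holds because $y(q^{(j)})\ge Y\ge2m$. For later stages, either $e=0$ or $y$ vanishes at both points.

Two factors give a better estimate.

- A critical factor of stage $j$ has absolute value at most $2m$ at $q^{(i)}$, and is at least $Y/2$ at $q^{(j)}$.
- The plain factor given by property 3 is at most $2q_j^{(i)}$ at $q^{(i)}$, because $z_j+q_{j-1}=2q_j$. It is at least $Y$ at $q^{(j)}$.

Including the factor $2$ for $\iota$, we get

$$p(q^{(i)})\ge-\frac{16m\,q_j^{(i)}}{Y^2}\,p(q^{(j)}).$$

By (7), the negative terms of $\Lambda(p)$ have total absolute value at most

$$\frac{32m\,2^{-j}}{Y^2}\,p(q^{(j)})=\gamma_j\,p(q^{(j)}).$$

Hence $\Lambda(p)\ge0$. ∎

*Proof of Theorem 2.* Put $\varepsilon=1-\alpha$. Let $T$ be the largest integer with $2^{T+17}\Delta^3T^2\varepsilon\le1$. For small enough $c_0$ we have $T\ge1$, and then $2^T\le1/\varepsilon\le L$.

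With the parameters of Lemma 7, the number of sites is $r=T(\ell+2)R+1\le2^{16}\Delta^3T^2$. Therefore

$$r(L-\lceil\alpha L\rceil)\le r\varepsilon L\le2^{-T-1}L<b.$$

By Lemmas 2, 3 and 7, for large $n$ the $\alpha$-gap is at least

$$\frac{L-b}{10\Delta bT+1}\ge\frac{2^T}{22\Delta T}.$$

Maximality of $T$ gives $2^T>1/(2^{20}\Delta^3T^2\varepsilon)$. The theorem follows from $T\le\log(1/\varepsilon)$ and $\Delta=100d$. ∎

### 3.2 The Facility Location, Knapsack and Prize-Collecting Versions

The three generalizations in [10] are as follows. The LB $k$-FL adds opening costs. The LB knapsack median replaces the cardinality constraint by a budget on facility weights. The prize-collecting LB $k$-median allows a client to stay unconnected at a penalty.

Relaxations and $\alpha$-gaps are defined as before, with variables for opening facilities and paying penalties where needed. Distances, opening costs and penalties occur only in the objective. Knapsack weights may occur in the constraints.

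**Theorem 3.** *Under their respective hypotheses, the bounds of Theorems 1 and 2 also hold for the LBFL, the LB $k$-FL, the LB knapsack median and the prize-collecting LB $k$-median.*

*Proof.* For the first two problems, set all opening costs to zero. The cardinality constraint is redundant for feasible solutions of an $(n,L)$-instance, and Lemma 2 does not use it. For the knapsack version, use unit weights and budget $k$.

For the prize-collecting version, set every penalty to $L$. Fixing the penalty variables to zero gives a relaxation of the LB $k$-median with the same size and no smaller value, so the bound of Lemma 3 applies. A solution that penalizes a client costs at least $L$, so Lemma 2 remains valid. ∎

## 4 Comparison with the Algorithms

For $\mathcal F=\mathcal D$, the natural relaxation has size $O(n^2)$. Fix $d\ge3$, and let $G_d(\alpha)$ be the supremum over $L$ of the limit superior, as $n\to\infty$, of the best $\alpha$-gap of a relaxation of size at most $n^d$ for $(n,L)$-instances. Lemma 1 and Theorem 1 give, for $1/2<\alpha<1$,

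$$\frac{2\alpha-1}{405d}\cdot\frac1{1-\alpha}\ \le\ G_d(\alpha)\ \le\ 3.25\,(1+\alpha)\cdot\frac1{1-\alpha}.$$

Thus the steep growth near $\alpha=1$ observed in [10] occurs for every fixed polynomial size. To keep the gap bounded as $\alpha\to1$, the exponent of the size must grow like $\Omega(1/(1-\alpha))$.

Since Theorem 1 allows $d$ and $L$ to grow with $n$, it also applies to much larger programs.

**Corollary 1.** *There is a constant $\gamma>0$ such that, for all large $n$ and a suitable $L$, every relaxation of size at most $2^{n^\gamma}$ for $(n,L)$-instances has integrality gap at least $n^\gamma$. The same holds for the four problems of Theorem 3.*

*Proof.* Take $\alpha=1$, $d=\lfloor n^{1/(4C_0)}\rfloor$ and $L=d^2+1$. Then $(Ld)^{C_0}\le n$, and every relaxation of size at most $n^d$ has gap at least $d/405$. Choose $\gamma=1/(5C_0)$. ∎

In contrast, the LBFL and the LB $k$-median have polynomial-time constant approximations [3, 15]. No cost-independent LP of the size in Corollary 1 can certify such a guarantee.

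Our bounds do not cover programs whose constraints are chosen after seeing the costs. Nor do they cover semidefinite programs, or exponentially large LPs handled by separation, such as the one used for capacitated facility location in [2]. We also leave open whether the factor $1/d$ in Theorem 1 is optimal, and whether some logarithmic loss in Theorem 2 is necessary.
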